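\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\noise}{\bm\eta}
\newcommand{\hb}{\hat{\bm\beta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Regression with Oblivious Outliers under a Sharp Leverage Condition,\\
and a Question of Huber}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
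We study linear regression with a fixed design and independent symmetric errors, each of which is bounded by $1$ with probability only $\alpha$. Let $d$ be the number of parameters and $h$ the largest leverage of the design. We prove that if $h\lesssim\alpha^2/\log(d/\alpha)$, then a smooth Huber-type estimator is as accurate as least squares under Gaussian noise of variance $O(1/\alpha^2)$, in every direction and in every norm. For $\alpha\ge d^{-O(1)}$, no estimator works under a weaker bound on $h$. Earlier guarantees require a well-spread design, which in terms of leverage means $h\lesssim\alpha^2/d$. With no assumption on the design at all, we obtain the optimal prediction error in polynomial time on all but $\tilde O(d/\alpha^2)$ rows.

The same argument answers a question of Huber (1981), who suggested that $h\to0$ might suffice for asymptotic normality of $M$-estimators when the errors are symmetric. The best general condition we know of is $h\,n^{1/3}(\log n)^{2/3}\to0$ for $n$ observations (Mammen, 1989). We show that $h\log d\to0$ suffices, and that the logarithm is necessary even for Huber's own estimator with Gaussian errors. Under the same condition, the Cram\'er--Rao bound is attained without knowledge of the error distribution.
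\end{abstract}

\section{Introduction}

Consider the linear model
\[
\bm y=X\beta^*+\noise ,
\]
where $X\in\R^{n\times d}$ is a known deterministic matrix with rows $x_1,\dots,x_n$, and $\beta^*\in\R^d$ is unknown. The basic robust estimator of $\beta^*$ is the $M$-estimator
\begin{equation}\label{eq:M}
\hb\in\argmin_{\beta\in\R^d}\ \sum_{i=1}^n\rho(\bm y_i-\ip{x_i,\beta}),
\end{equation}
where $\rho$ is even and convex and the score $\psi=\rho'$ is bounded.

For least squares, a single number describes whether a design is benign. The \emph{leverage} of row $i$ is the $i$-th diagonal entry of the orthogonal projection onto the column span of $X$. Let $h=h(X)$ be the largest leverage. For i.i.d.\ errors of finite variance, all linear contrasts of the least squares estimator are asymptotically normal when $h\to0$, however large $d$ is \cite{Hub73}. We ask whether \eqref{eq:M} has an equally simple theory. The question has come up in two lines of work.

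\paragraph{Oblivious outliers.}
Call the noise \emph{$\alpha$-oblivious} if its entries are independent, symmetric about zero, and satisfy $\P(|\noise_i|\le1)\ge\alpha$. The entries may have different laws and need not have any moments. After work on Gaussian designs \cite{TJSO14,BJKK17,SBRJ19}, d'Orsi, Novikov and Steurer \cite{dNS21} proved that the Huber loss attains the optimal prediction error $O(d/(\alpha^2n))$ for deterministic designs. D'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel \cite{dLN21}, whose paper is our starting point, turned that analysis into a general method and applied it to sparse regression and PCA. Computational limits for random covariates are studied in \cite{DGK25,CS26}.

The fixed-design regression theorems of \cite{dNS21,dLN21} assume \emph{well-spreadness}. In the dense case, every vector in the column span must keep a constant fraction of its norm after any $m\gtrsim d/\alpha^2$ coordinates are deleted. This has two drawbacks. First, it excludes many classical designs. It fails for trigonometric regression unless $n\gtrsim d^2/\alpha^2$, and for pairwise comparisons on any simple graph. Second, it appears hard to check. Chen and d'Orsi \cite{CdO22} give evidence that certifying it for a Gaussian matrix requires about $d^2$ rows. They also show that some assumption on the design is unavoidable.

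\paragraph{Huber's question.}
Huber \cite{Hub73} proved asymptotic normality of all contrasts of \eqref{eq:M}, for smooth $\rho$, when $hd^2\to0$. Yohai and Maronna \cite{YM79} relaxed this to $hd^{3/2}\to0$. Asymmetric errors create a bias that grows with $d$. For symmetric errors, Huber \cite[Section~7.4]{Hub81} suggested that $h\to0$ might be enough, as it is for least squares.

Portnoy \cite{Por85} reached $d\approx n^{2/3}$ for designs that resemble random ones. Mammen \cite{Mam89} obtained a stochastic expansion for arbitrary designs, also for asymmetric errors, under the condition $h\,n^{1/3}(\log n)^{2/3}\to0$. Since $h\ge d/n$, this again requires $d\ll n^{2/3}$. To our knowledge it has remained the best condition for arbitrary designs. When $d$ is proportional to $n$, the classical variance formula fails \cite{EBB13,DM16}. In that regime, Lei, Bickel and El Karoui \cite{LBE18} prove coordinatewise normality for strongly convex losses and errors that are smooth functions of Gaussians, under additional conditions on the design.

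\paragraph{Our contribution.}
Both questions have the same answer: the quantity that must be small is $h\log d$.
\begin{itemize}
\item \emph{Oblivious outliers.} A leverage bound replaces well-spreadness and gives a subgaussian error vector. Rescaling the rows extends the guarantee to every design.
\item \emph{Huber's question.} If $h\log d\to0$, every contrast is asymptotically normal with the classical variance, and the optimal variance can be attained adaptively. For designs with $h=O(d/n)$ this covers all $d=o(n/\log n)$.
\item \emph{Lower bounds.} The logarithm is necessary in both statements.
\end{itemize}
Our analysis concerns unpenalized estimators. It does not improve the results of \cite{dLN21} for PCA or for sparse regression with $d>n$.

\section{Results}\label{sec:results}

A random vector $\bm Z$ is \emph{$\sigma$-subgaussian} if $\E e^{\ip{a,\bm Z}}\le e^{\sigma^2\norm a^2/2}$ for all $a$. Except in Theorem~\ref{thm:every}, the design has full column rank.

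\subsection{Designs with small leverage}

For general oblivious noise we use the loss $\rho(t)=\log\cosh t$. Like the Huber loss it is roughly quadratic near zero and linear at infinity, but its score $\tanh$ has no corners.

\begin{theorem}\label{thm:oblivious}
There is an absolute constant $c>0$ with the following property. Let $\alpha,\delta\in(0,1]$, let $\noise$ be $\alpha$-oblivious, and suppose that
\begin{equation}\label{eq:lev}
h(X)\le\tau:=\frac{c\,\alpha^2}{\log(2d/(\alpha\delta))}.
\end{equation}
Then there is an $(8/\alpha)$-subgaussian vector $\bm Z$ such that, with probability at least $1-\delta$, the estimator \eqref{eq:M} with $\rho=\log\cosh$ is unique and satisfies
\[
\hb-\beta^*=(X^\top X)^{-1/2}\bm Z
\qquad\text{and}\qquad
\norm{X(\hb-\beta^*)}_\infty\le1 .
\]
\end{theorem}

Least squares with $N(0,\sigma^2)$ errors satisfies the same identity with $\bm Z\sim N(0,\sigma^2\Id)$. Such errors are $\alpha$-oblivious for $\sigma\asymp1/\alpha$ when $\alpha\le1/2$, so the scale $1/\alpha$ is optimal. By Fact~\ref{fact:subg}, with probability $1-2\delta$,
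\begin{equation}\label{eq:pred}
\frac1n\norm{X(\hb-\beta^*)}^2\lesssim\frac{d+\log(1/\delta)}{\alpha^2n}.
\end{equation}
By the same fact, in any norm the expected size of $(X^\top X)^{-1/2}\bm Z$ is at most a constant times that of the Gaussian error. The estimator does not need to know $\alpha$. Here are some consequences, with $\delta=1/d$.

\begin{itemize}
\item \emph{Trigonometric regression} on an equispaced grid has $h=d/n$. So $n\gtrsim d\log(d/\alpha)/\alpha^2$ observations suffice. Well-spreadness needs $n\gtrsim d^2/\alpha^2$, because the Dirichlet kernel is concentrated on $O(n/d)$ points.
\item \emph{Pairwise comparisons.} If the rows measure $\beta^*_u-\beta^*_v$ along the edges of a graph, with one vertex value fixed, the leverages are effective resistances. The theorem applies to expanders of degree $\gtrsim\log(d/\alpha)/\alpha^2$.
\item \emph{Certification.} Condition \eqref{eq:lev} can be checked in polynomial time, and Gaussian matrices satisfy it with $\tilde O(d/\alpha^2)$ rows. So the barrier of \cite{CdO22} does not prevent certifying that robust regression will succeed.
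\item \emph{Sparse parameters.} The vector $X\hb$ can be given to a non-robust method in place of $\bm y$. If the columns of $X$ have norm at most $\sqrt n$, then $\norm{X^\top(X\hb-X\beta^*)}_\infty\lesssim\sqrt{n\log d}/\alpha$ with high probability. For $k$-sparse $\beta^*$ and restricted eigenvalue $\lambda$, the LASSO then has squared parameter error $O(k\log d/(\lambda^2\alpha^2n))$ \cite[Theorem~7.13]{Wai19}. This is the rate of \cite{dLN21}, with \eqref{eq:lev} in place of well-spreadness. Note that \eqref{eq:lev} forces $d<n$.
\end{itemize}

\subsection{Arbitrary designs}

In an arbitrary design some rows cannot be predicted, for example a row outside the span of the others. Few rows need to be given up, and they can be chosen before the responses are seen.

\begin{theorem}\label{thm:every}
Let $X\in\mathbb Q^{n\times d}$ be any matrix, let $\noise$ be $\alpha$-oblivious, and let $\tau$ be as in \eqref{eq:lev}. From $X,\alpha,\delta$ one can compute in polynomial time a set $S\subseteq[n]$ with
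\[
n-|S|\le\frac{8d}{\tau}=O\Big(\frac{d\log(2d/(\alpha\delta))}{\alpha^2}\Big),
\]
and a convex loss whose minimizers $\hb$ satisfy, with probability at least $1-2\delta$,
\[
\sum_{i\in S}\ip{x_i,\hb-\beta^*}^2\lesssim\frac{d+\log(1/\delta)}{\alpha^2}
\qquad\text{and}\qquad
\max_{i\in S}|\ip{x_i,\hb-\beta^*}|\le1 .
\]
Moreover, $S$ contains every set of rows $S_0$ whose submatrix satisfies $h(X_{S_0})\le\tau/2$.
\end{theorem}

No bound on $\beta^*$ or on the condition number is assumed. If $X$ is well-spread with $m\ge8d/\tau$, then \eqref{eq:pred} follows. This recovers the rate of \cite{dNS21} at the cost of a logarithm in $m$. The last statement shows that appending arbitrary rows to a good design does not damage the guarantee on the original rows.

\subsection{Asymptotic normality and efficiency}

We now consider a sequence of designs and nonzero contrasts $a\in\R^d$. The errors are i.i.d.\ copies of a symmetric variable $\noise_1$ whose law $F$ is fixed. Define the standardized error
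\[
\bm T_a(\hb):=\frac{\ip{a,\hb-\beta^*}}{\sqrt{a^\top(X^\top X)^{-1}a}} .
\]

\begin{theorem}\label{thm:normal}
Suppose that $h\log(2d)\to0$. Let $\rho$ be even and convex, and assume one of the following.
\begin{enumerate}
\item[(i)] $\psi\in C^2$, the functions $\psi,\psi',\psi''$ are bounded, $\E\psi'(\noise_1)>0$ and $\E\psi(\noise_1)^2>0$.
\item[(ii)] $\psi(t)=\max(-b,\min(t,b))$ is Huber's score with $b>0$, and $F$ has a positive continuous density.
\end{enumerate}
Then the estimator \eqref{eq:M} is unique with probability tending to one, and in distribution
\[
\bm T_a(\hb)\longrightarrow N\Big(0,\ \frac{\E\psi(\noise_1)^2}{(\E\psi'(\noise_1))^2}\Big).
\]
\end{theorem}

Case (i) is Huber's setting. It needs neither moments nor a density.

\begin{theorem}\label{thm:efficient}
There is a randomized estimator $\tilde{\bm\beta}$, depending only on $X$ and $\bm y$, with the following property. If $h\log(2d)\to0$ and $F$ is any symmetric law with finite Fisher information $I(F)$, then $\bm T_a(\tilde{\bm\beta})\to N(0,1/I(F))$ in distribution.
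\end{theorem}

The limiting variance is the Cram\'er--Rao bound for known $F$. For fixed $d$, adaptive estimators of this kind are classical \cite{Bic82,KS83}.

\subsection{Optimality of the leverage condition}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha\le1/2$ and let $1\le m\le(\log d)/(4\alpha^2)$ be an integer. Let $X$ consist of $m$ copies of each standard basis vector, so that $h=1/m$. For every $M>0$ there is i.i.d.\ $\alpha$-oblivious noise such that every estimator, for some $\beta^*\in\{0,M\}^d$, has $\norm{\hb-\beta^*}_\infty\ge M/2$ with probability at least $1-e^{-\sqrt d/4}$.
\item[(b)] Let $\psi$ be odd, continuous, nondecreasing, positive on $(0,\infty)$ and constant on some $[b,\infty)$. Let the errors be standard Gaussian. There are designs with $h\to0$ and $h\log(2d)=O(1)$, and contrasts $a$, such that $|\bm T_a(\hb)|\to\infty$ in probability for every choice of minimizer in \eqref{eq:M}.
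\end{enumerate}
\end{theorem}

By (a), the bound \eqref{eq:lev} is optimal up to a constant when $\alpha,\delta\ge d^{-O(1)}$. Beyond it, no finite error can be guaranteed. Part (b) covers Huber's score and smoothed versions of it. So Huber's suggestion is false as stated, and Theorem~\ref{thm:normal} repairs it with the smallest possible factor.

\section*{Notation and outline}

\paragraph{Notation.}
The noise and the random quantities derived from it are set in bold. We write $\norm\cdot$ for the Euclidean and spectral norms, and $\lesssim$ hides absolute constants. Replacing $X$ by $X(X^\top X)^{-1/2}$ and $\beta$ by $(X^\top X)^{1/2}(\beta-\beta^*)$ changes neither the leverages nor the residuals. We call the resulting model \emph{normalized}. In it,
\[
X^\top X=\Id,\qquad\beta^*=0,\qquad\max_i\norm{x_i}^2=h,\qquad\sum_i\norm{x_i}^2=d .
\]

\paragraph{Outline.}
Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:meta} proves the expansion behind the upper bounds. Sections~\ref{sec:obl} to~\ref{sec:lower} prove the theorems above. The appendix states the standard facts that we use.

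\section{Techniques}\label{sec:tech}

\paragraph{Why uniform curvature loses a factor $d$.}
Work in the normalized model. The method of \cite{dNS21,dLN21} shows that the loss is strongly convex in all directions up to the radius $\sqrt d/\alpha$ of the expected error. A vector of that length can move a fitted value by $\sqrt{hd}/\alpha$. Once this exceeds $1$, the affected residuals leave the quadratic part of the loss. For the design of Theorem~\ref{thm:lower}(a), the curvature then really disappears. We must instead show that the actual error is not aligned with any row.

\paragraph{Symmetry removes the bias.}
Classical proofs expand the estimator to a finite order and bound the remainder in Euclidean norm, which costs a power of $d$. We do not bound the norm of the remainder. We condition on the magnitudes of the errors. The estimator is then an odd function of the signs, so the remainder has mean zero in every direction, and it is enough to prove concentration. We do this for a modified estimating equation that has curvature everywhere. Concentration then shows that the modification is inactive at the solution.

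\paragraph{A self-bounding inequality for sign flips.}
If the errors were Lipschitz functions of Gaussians, we could use Gaussian concentration. Functional inequalities are applied to fixed-design $M$-estimators in this way in \cite{LBE18}, and we follow that route for Theorem~\ref{thm:normal}(ii). For random signs, a Euclidean Lipschitz bound does not imply concentration. We need the spectral norm of the matrix $J$ whose $i$-th row is the change in the estimator when sign $i$ is flipped.

As in leave-one-out analysis \cite{EBB13}, each row of $J$ is a Newton step plus an error term. The new point is how to add up these errors. They form a matrix $E$ with $|E_{ij}|\lesssim(JX^\top)_{ij}^2$. Its row sums are $O(h/\alpha^2)$ by strong convexity. Its column sums are $O(h\norm J^2)$, which involves the unknown quantity itself. Schur's test gives
\[
\norm J\lesssim\frac1\alpha+\frac h{\alpha^2}\norm J .
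\]
Hence $\norm J\lesssim1/\alpha$ when $h\ll\alpha^2$, with no dependence on the dimension.

\paragraph{Where the logarithm comes from.}
A parameter measured by only $1/h$ observations behaves atypically with probability about $e^{-\alpha^2/h}$. If $d$ is much larger than $e^{\alpha^2/h}$, this happens to many parameters. Both lower bounds exploit these events.

\section{Meta-Theorem}\label{sec:meta}

Let $\psi=\rho'$ be an odd $C^2$ function with $|\psi|,|\psi'|,|\psi''|\le1$. In this section $\psi$ need not be monotone. Put $\omega(t):=\max_{|u|\le1}|\psi''(t+u)|$.

\begin{theorem}\label{thm:meta}
Consider the normalized model with independent symmetric errors. Let $\kappa,r>0$, $K\ge1$ and $\delta\in(0,1]$, and put $\Lambda:=\log(4d/(h\delta))$. Assume the following for all $i$.
\begin{itemize}
\item[] (Curvature) $\kappa_i:=\E\psi'(\noise_i)\ge\kappa$.
\item[] (Regularity) $\E|\psi'(\noise_i)|+\E\,\omega(\noise_i)\le K\kappa_i$.
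\item[] (Radius) $20\sqrt{h\Lambda}/\kappa\le r\le1/(14K)$.
\end{itemize}
Let $A:=X^\top\diag(\kappa_i)X$. There is a $(30Kr/\kappa)$-subgaussian vector $\bm R$ such that, with probability at least $1-\delta$,
\[
\bm\theta:=A^{-1}X^\top\psi(\noise)+\bm R
\]
is a critical point of the loss in \eqref{eq:M}, it satisfies $\norm{X\bm\theta}_\infty\le r$, and the loss is strictly convex on $\{\beta:\norm{X\beta}_\infty\le3r\}$. If $\rho$ is convex, then on this event $\bm\theta$ is the unique minimizer.
\end{theorem}

The assumptions imply $\kappa\le1$, $r\le1/14$, $\Lambda\ge1$ and $h/\kappa^2\le r^2/400$. We begin with a union bound that does not depend on $n$.

\begin{lemma}\label{lem:union}
In the normalized model, if $\bm Z$ is $\sigma$-subgaussian and $t\ge1$, then
\[
\P\big(\norm{X\bm Z}_\infty>\sigma\sqrt{2ht}\big)\le(2d/h)\,e^{-t}.
\]
\end{lemma}
\begin{proof}
Let $h_i=\norm{x_i}^2>0$. Row $i$ exceeds the bound with probability at most $2e^{-th/h_i}$. This is at most $2(h_i/h)e^{-t}$, because $u\mapsto ue^{-tu}$ decreases on $[1,\infty)$. Now sum over $i$.
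\end{proof}

\paragraph{Curvature.}
Call a diagonal matrix $D$ \emph{admissible} if $|D_{ii}-\psi'(\noise_i)|\le3r\,\omega(\noise_i)$ for all $i$. Since $\psi'$ and $\omega$ are even, this notion depends only on the magnitudes $|\noise_i|$.

\begin{lemma}\label{lem:hess}
There is an event $\mathcal G$, determined by the magnitudes $|\noise_i|$, with $\P(\mathcal G)\ge1-\delta/2$, on which every $H=X^\top DX$ with $D$ admissible satisfies
\[
H\succeq\frac\kappa2\,\Id
\qquad\text{and}\qquad
\norm{H^{-1}-A^{-1}}\le\frac{14Kr}{\kappa}.
\]
\end{lemma}
\begin{proof}
Let $z_i=A^{-1/2}x_i$. Then $\norm{z_i}^2\le h/\kappa$ and $\sum_i\kappa_iz_iz_i^\top=\Id$. Let $\bm\xi_i$ stand for either $\psi'(\noise_i)$ or $\omega(\noise_i)$. In both cases $|\bm\xi_i|\le1$ and $\E\bm\xi_i^2\le K\kappa_i$. So $\sum_i(\bm\xi_i-\E\bm\xi_i)z_iz_i^\top$ has summands of norm at most $2h/\kappa$ and matrix variance at most $Kh/\kappa$. By Fact~\ref{fact:bern}, its norm exceeds $Kr$ with probability at most
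\[
2d\exp\big(-Kr^2\kappa/(4h)\big)\le2de^{-2\Lambda}\le\delta/4 .
\]
Let $\mathcal G$ be the event that both sums have norm at most $Kr$. On $\mathcal G$,
\[
\Big\lVert\sum_i\psi'(\noise_i)z_iz_i^\top-\Id\Big\rVert\le Kr
\qquad\text{and}\qquad
\sum_i\omega(\noise_i)z_iz_i^\top\preceq2K\,\Id .
\]
Hence $\norm{A^{-1/2}HA^{-1/2}-\Id}\le7Kr\le1/2$. Both claims follow because $A\succeq\kappa\,\Id$.
\end{proof}

\paragraph{The modified equation.}
Let $\chi$ be the odd $C^1$ function whose derivative equals $1$ on $[0,r]$, decreases linearly to $0$ on $[r,2r]$, and vanishes afterwards. Then $|\chi|\le2r$, and $\chi'$ is $(1/r)$-Lipschitz. Define
\begin{align*}
N(t,v)&:=\psi(t-\chi(v))-\psi(t)+\psi'(t)\chi(v),\\
g(t,v)&:=\psi(t)-\psi'(t)v+N(t,v).
\end{align*}
Taylor's theorem gives $|N|\le2r^2$, and $\partial_vN(t,v)=[\psi'(t)-\psi'(t-\chi(v))]\chi'(v)$. Therefore:
\begin{enumerate}
\item[(G1)] $g(t,v)=\psi(t-v)$ for $|v|\le r$, and $g(-t,-v)=-g(t,v)$.
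\item[(G2)] $|\partial_vg(t,v)+\psi'(t)|\le2r\,\omega(t)$, and $\partial_vg(t,\cdot)$ is $3$-Lipschitz.
\item[(G3)] $|g(t,v)-g(-t,v)-2\psi(t)|\le4r^2$.
\end{enumerate}

Fix magnitudes for which $\mathcal G$ holds. For $s\in\{\pm1\}^n$ write $\eta_i=s_i|\noise_i|$, and let
\[
G_s(\beta):=\sum_jg(\eta_j,\ip{x_j,\beta})\,x_j .
\]
By (G2), the Jacobian of $-G_s$ at every point is $X^\top DX$ with $D$ admissible. So $-G_s$ is the gradient of a $(\kappa/2)$-strongly convex function, and it has a unique zero $\theta(s)$. By (G1), $\theta(-s)=-\theta(s)$. The linear term $\ell(s):=A^{-1}X^\top\psi(\eta)$ is also odd in $s$.

\paragraph{Sign flips.}
Let $s^i$ be $s$ with the $i$-th sign flipped. Let $J,J_0\in\R^{n\times d}$ have rows $\theta(s)-\theta(s^i)$ and $\ell(s)-\ell(s^i)$ respectively.

\begin{lemma}\label{lem:flip}
For every $s$ we have $\norm J\le12/\kappa$ and $\norm{J-J_0}\le30Kr/\kappa$.
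\end{lemma}
\begin{proof}
Write $\Delta_i=\theta(s)-\theta(s^i)$. The maps $G_s$ and $G_{s^i}$ differ only in the $i$-th term, and they vanish at $\theta(s)$ and $\theta(s^i)$. So by (G3),
\begin{equation}\label{eq:flip}
G_s(\theta(s^i))-G_s(\theta(s))=c_ix_i,
\qquad\text{where }|c_i-2\psi(\eta_i)|\le4r^2 .
\end{equation}
In particular $|c_i|\le3$, and strong convexity gives $\norm{\Delta_i}\le6\sqrt h/\kappa$.

Let $H$ be the Jacobian of $-G_s$ at $\theta(s)$. It does not depend on $i$. Expanding the left side of \eqref{eq:flip} term by term with (G2) gives
\[
c_ix_i=H\Delta_i+\sum_jE_{ij}x_j,
\qquad\text{where }|E_{ij}|\le\tfrac32\ip{x_j,\Delta_i}^2 .
\]
With $C=\diag(c_i)$, these $n$ equations read
\begin{equation}\label{eq:J}
J=(C-E)XH^{-1}.
\end{equation}
The row and column sums of $E$ satisfy
\[
\sum_j|E_{ij}|\le\tfrac32\norm{X\Delta_i}^2\le\frac{54h}{\kappa^2},
\qquad
\sum_i|E_{ij}|\le\tfrac32\norm{Jx_j}^2\le\tfrac32h\norm J^2 .
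\]
By Schur's test, $\norm E$ is at most the geometric mean of these two bounds, so $\norm E\le9h\norm J/\kappa$. Inserting this into \eqref{eq:J} yields
\[
\norm J\le\frac2\kappa\big(3+\norm E\big)\le\frac6\kappa+\frac{18h}{\kappa^2}\norm J\le\frac6\kappa+\frac12\norm J .
\]
Hence $\norm J\le12/\kappa$, and then $\norm E\le108h/\kappa^2\le r^2$.

Finally, $J_0=C_0XA^{-1}$ with $C_0=\diag(2\psi(\eta_i))$. Thus
\[
J-J_0=(C-C_0-E)XH^{-1}+C_0X(H^{-1}-A^{-1}).
\]
By Lemma~\ref{lem:hess}, this has norm at most $10r^2/\kappa+28Kr/\kappa\le30Kr/\kappa$.
\end{proof}

\paragraph{Putting everything together.}
\begin{proof}[Proof of Theorem~\ref{thm:meta}]
By symmetry we may write $\noise_i=\bm s_i|\noise_i|$, where $\bm s$ is uniform on $\{\pm1\}^n$ and independent of the magnitudes. Put $\bm R=\theta(\bm s)-\ell(\bm s)$ on $\mathcal G$, and $\bm R=0$ otherwise.

Condition on magnitudes in $\mathcal G$ and fix $a\in\R^d$. The function $f(s)=\ip{a,\theta(s)-\ell(s)}$ is odd, so it has mean zero. Also $\sum_i(f(s)-f(s^i))^2=\norm{(J-J_0)a}^2$. By Lemma~\ref{lem:flip} and Fact~\ref{fact:cube}, $\bm R$ is $(30Kr/\kappa)$-subgaussian conditionally on the magnitudes, and hence unconditionally.

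In the same way, $\theta(\bm s)$ is conditionally $(12/\kappa)$-subgaussian. Lemma~\ref{lem:union} with $t=\Lambda$ shows that $\norm{X\theta(\bm s)}_\infty\le r$ with conditional probability at least $1-\delta/2$. In that case (G1) turns $G_{\bm s}(\bm\theta)=0$ into $\sum_i\psi(\noise_i-\ip{x_i,\bm\theta})x_i=0$. So $\bm\theta$ is a critical point of the original loss.

If $\norm{X\beta}_\infty\le3r$, then $\diag(\psi'(\noise_i-\ip{x_i,\beta}))$ is admissible, so the Hessian of the loss at $\beta$ is positive definite. A convex function that is strictly convex near a critical point has no other minimizer.
\end{proof}

\section{Regression with oblivious outliers (Theorems~\ref{thm:oblivious} and~\ref{thm:every})}\label{sec:obl}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Normalize the model. The score $\psi=\tanh$ satisfies $|\psi|,|\psi'|,|\psi''|\le1$ and $|\psi''|\le2\psi'$. The last inequality gives $\omega\le2e^2\psi'$, so the regularity condition holds with $K=16$. Since $\psi'>0$ everywhere and $\psi'\ge0.4$ on $[-1,1]$, the curvature condition holds with $\kappa=0.4\alpha$.

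The function $h\mapsto h\log(4d/(h\delta))$ increases on $(0,1]$. So \eqref{eq:lev} gives $h\Lambda\le c(3+2\log(1/c))\alpha^2$. For small $c$, the radius condition therefore holds with $r=1/(14K)$.

By Hoeffding's lemma, $A^{-1}X^\top\psi(\noise)$ is $(1/\kappa)$-subgaussian. The remainder in Theorem~\ref{thm:meta} is $(2.2/\kappa)$-subgaussian. By H\"older's inequality their sum $\bm Z$ is $(3.2/\kappa)$-subgaussian, and $3.2/\kappa=8/\alpha$.
\end{proof}

For arbitrary designs we shrink the rows of large leverage. Cohen et al.\ \cite{CLM15} showed that reweighting $O(d/\tau)$ rows suffices to bring all leverages below $\tau$. The next lemma is a finite version of their argument. Row rescaling is also used for regression with Massart noise in \cite{DPT21}.

\begin{lemma}\label{lem:weights}
Given $X\in\mathbb Q^{n\times d}$ and $\tau\in(0,1)$, one can compute in polynomial time $w\in[0,1]^n$ such that $\diag(w)X$ has all leverages at most $\tau$, and $w_i=1$ for all but $8d/\tau$ indices. If $h(X_{S_0})\le\tau/2$, then $w=1$ on $S_0$.
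\end{lemma}
\begin{proof}
We may assume that $X$ is a nonzero integer matrix. Let $B$ be a positive integer of polynomial size with $2^B\ge\norm X^d$. The leverage of row $i$ in $\diag(w)X$ equals
\begin{equation}\label{eq:var}
w_i^2\max_{u\in\R^d}\Big(2\ip{x_i,u}-\sum_jw_j^2\ip{x_j,u}^2\Big).
\end{equation}
Start from $w=(1,\dots,1)$. While some row has leverage above $\tau/2$ and weight at least $2^{-nB}$, halve its weight. This stops after at most $n(nB+1)$ steps.

By \eqref{eq:var}, a step divides the leverage of the chosen row by at most $4$ and lowers no other leverage. So every modified row keeps leverage at least $\tau/8$. Leverages sum to at most $d$, so at most $8d/\tau$ rows are modified. As long as $w=1$ on $S_0$, the rows in $S_0$ have leverage at most $h(X_{S_0})$ by \eqref{eq:var}. Hence none of them is ever chosen.

One of the $n+1$ intervals $(2^{-(j+1)B},2^{-jB}]$, $0\le j\le n$, contains no weight. Let $T$ be the set of rows with weight above this interval. It contains all unmodified rows, and all its rows have leverage at most $\tau/2$. Set the weights outside $T$ to zero.

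It remains to check that this at most doubles the leverages in $T$. The product of the nonzero eigenvalues of $X_T^\top X_T$ is a positive integer. So every nonzero singular value of $X_T$ is at least $\norm X^{1-d}\ge2^{-B}\norm X$. For $u$ in the row span of $X_T$, the weights before zeroing thus satisfy
\[
\sum_{i\notin T}w_i^2\ip{x_i,u}^2\le\sum_{i\in T}w_i^2\ip{x_i,u}^2 .
\]
Restricting the maximum in \eqref{eq:var} to such $u$ shows that each old leverage in $T$ is at least half of the new one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Take $w$ from Lemma~\ref{lem:weights}, let $S=\{i:w_i=1\}$, and minimize
\[
\sum_i\log\cosh\big(w_i(\bm y_i-\ip{x_i,\beta})\big).
\]
The errors $w_i\noise_i$ are $\alpha$-oblivious because $w_i\le1$. If $\diag(w)X=0$ there is nothing to prove. Otherwise apply Theorem~\ref{thm:oblivious} and \eqref{eq:pred} to a basis of the column span of $\diag(w)X$, and keep the rows in $S$.
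\end{proof}

\section{Asymptotic normality (Theorem~\ref{thm:normal})}\label{sec:normal}

Normalize the model and the contrast, so that $\norm a=1$ and $\bm T_a(\hb)=\ip{a,\hb}$. In this section and the next, constants may depend on $F$ and, in this section, on $\psi$. Put
\[
\eps:=h\log(2d/h),\qquad r:=\eps^{1/4},\qquad u:=Xa,\qquad\kappa:=\E\psi'(\noise_1).
\]
The hypothesis gives $\eps\to0$. Since $\norm u=1$ and $\norm u_\infty\le\sqrt h\to0$, Lindeberg's theorem shows that $\kappa^{-1}\ip{u,\psi(\noise)}$ has the claimed limit. So it suffices to prove that $\hb$ is unique with probability tending to one and that
\begin{equation}\label{eq:goal}
\ip{a,\hb}-\kappa^{-1}\ip{u,\psi(\noise)}\longrightarrow0\quad\text{in probability.}
\end{equation}

\paragraph{Smooth scores.}
In case (i), multiply $\rho$ by a constant so that $|\psi|,|\psi'|,|\psi''|\le1$. Apply Theorem~\ref{thm:meta} with $K=2/\kappa$ and $\delta=h$. Here $h\Lambda\le2\eps$, so the radius condition eventually holds. We have $A=\kappa\,\Id$, and $\ip{a,\bm R}$ has mean zero and variance $O(r^2)$. This proves uniqueness and \eqref{eq:goal}.

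\paragraph{Huber's score.}
In case (ii), let $\bm\xi_i$ be $\noise_i$ clipped to $[-2b,2b]$. The density of $F$ is bounded below on this interval. So by the quantile transform, $\bm\xi_i=Q(\bm g_i)$ with $\bm g\sim N(0,\Id_n)$ and $Q$ odd and $L$-Lipschitz for a constant $L$. We regard $\xi$ as a function of $g\in\R^n$. Let $\mathcal U$ be the set of $g$ for which
\[
\sum_{i:\,|\xi_i|<b-r}x_ix_i^\top\succ(\kappa-\sqrt r)\,\Id
\qquad\text{and}\qquad
\sum_{i:\,|\xi_i|\le b+r}x_ix_i^\top\prec(\kappa+\sqrt r)\,\Id .
\]
This set is open and symmetric. Both sums have mean $(\kappa+O(r))\Id$. By Fact~\ref{fact:bern} they deviate from their means by $O(\sqrt\eps)$ with probability tending to one. So $\P(\bm g\in\mathcal U)\to1$.

For $g\in\mathcal U$, let $\theta(g)$ minimize
\[
\sum_i\Big[\rho(\xi_i-\ip{x_i,\beta})+\tfrac12\big(|\ip{x_i,\beta}|-r\big)_+^2\Big].
\]
If $|\xi_i|<b-r$, the $i$-th term is $1$-strongly convex as a function of $\ip{x_i,\beta}$. So for small $r$ the objective is $(\kappa/2)$-strongly convex. Its gradient in $\beta$ is $L$-Lipschitz in $g$. Hence $\theta$ is $(2L/\kappa)$-Lipschitz on $\mathcal U$, and it is odd. Extend it to $\R^n$ by Kirszbraun's theorem and take the odd part of the extension. This keeps the Lipschitz constant and the values on $\mathcal U$.

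By Fact~\ref{fact:gauss}, $\theta(\bm g)$ is $(2L/\kappa)$-subgaussian. By Lemma~\ref{lem:union}, the open set
\[
\mathcal V:=\{g\in\mathcal U:\norm{X\theta(g)}_\infty<r\}
\]
has probability tending to one. On $\mathcal V$, neither the added term nor the clipping affects the gradient near $\theta(g)$. So $\theta(\bm g)$ is then the unique minimizer in \eqref{eq:M}.

Let $f(g):=\ip{a,\theta(g)}-\kappa^{-1}\ip{u,\psi(\xi)}$. It is odd and $O(1)$-Lipschitz. Fix $g\in\mathcal V$ and take $g'\in\mathcal V$ close enough to $g$. Subtracting the estimating equations at $g$ and $g'$ gives
\[
X^\top D\big(\xi'-\xi-X(\theta(g')-\theta(g))\big)=0,
\]
where $D$ is a diagonal matrix of secant slopes of $\psi$. Its entries lie in $[0,1]$, equal $1$ if $|\xi_i|<b-r$, and equal $0$ if $|\xi_i|>b+r$. Likewise $\psi(\xi')-\psi(\xi)=D_0(\xi'-\xi)$ for a matrix $D_0$ with the same properties. With $H=X^\top DX$ we obtain
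\[
f(g')-f(g)=\ip{DXH^{-1}a-\kappa^{-1}D_0u,\ \xi'-\xi}.
\]
The definition of $\mathcal U$ gives $\norm{H^{-1}-\kappa^{-1}\Id}=O(\sqrt r)$. So almost everywhere on $\mathcal V$,
\[
\norm{\nabla f(g)}^2\le O(r)+O(1)\sum_iu_i^2\,\mathbf 1\big[\,b-r\le|\xi_i|\le b+r\,\big].
\]
Each indicator has expectation $O(r)$. The Poincar\'e inequality (Fact~\ref{fact:gauss}) now gives
\[
\E f(\bm g)^2\le O\big(r+\P(\bm g\notin\mathcal V)\big)\to0 .
\]
Since $\psi(\bm\xi)=\psi(\noise)$, this proves \eqref{eq:goal}.\qed

\section{Adaptive efficiency (Theorem~\ref{thm:efficient})}

We keep $\eps,r,u$ from Section~\ref{sec:normal}. The Fisher information has the variational form \cite[Chapter~4]{Hub81}
\[
I:=I(F)=\sup_\psi\frac{(\E\psi'(\noise_1))^2}{\E\psi(\noise_1)^2},
\]
where $\psi$ ranges over compactly supported $C^1$ functions with nonzero denominator. Since $F$ is symmetric, dropping the even part of $\psi$ keeps the numerator and does not increase the denominator. So odd functions suffice.

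Fix a sequence $\psi_1,\psi_2,\dots$ of odd, compactly supported $C^2$ functions with $|\psi_j|,|\psi_j'|,|\psi_j''|\le1$, whose positive multiples are $C^1$-dense among the odd compactly supported $C^1$ functions. Let $m=\lceil\eps^{-1/20}\rceil$ and
\[
\kappa_j:=\E\psi_j'(\noise_1),\qquad
v_j:=\E\psi_j(\noise_1)^2,\qquad
I_j:=\frac{(\kappa_j)_+^2}{v_j+1/m}.
\]
Then $\kappa_j^2\le Iv_j$ for all $j$, and $\max_{j\le m}I_j\to I$.

\paragraph{The estimator.}
Compute the $\log\cosh$ estimator $\hb$. Define $\hat{\bm I}_j$ like $I_j$, with expectations replaced by averages over the residuals of $\hb$. Draw independent uniform variables $\bm U_j\in[0,1]$, and let $\hat{\bm\jmath}\le m$ maximize $\hat{\bm I}_j+\bm U_j/m$. Let $\tilde{\bm\beta}$ minimize the loss with score $\psi_{\hat{\bm\jmath}}$ over the polytope
\[
\mathcal P:=\{\beta:\norm{X(\beta-\hb)}_\infty\le2r\}.
\]

\paragraph{The selected score is essentially independent of the errors.}
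By Theorem~\ref{thm:meta}, $\norm{X\hb}_\infty=O(\sqrt\eps)$ with probability tending to one. Also $n\ge1/h\gtrsim1/\eps$. So by Hoeffding's inequality, all $2m$ averages are within $\eps^{1/3}$ of $\kappa_j$ and $v_j$ with probability tending to one. On this event $|\hat{\bm I}_j-I_j|=O(m^2\eps^{1/3})$ for all $j\le m$.

Let $\bm j^*\le m$ maximize $I_j+\bm U_j/m$. The probability that two of these $m$ numbers are within $O(m^2\eps^{1/3})$ of each other is $O(m^5\eps^{1/3})\to0$. Hence $\P(\hat{\bm\jmath}=\bm j^*)\to1$, and $\bm j^*$ is independent of $\noise$.

\paragraph{Putting everything together.}
Condition on $\bm j^*=j$. The following estimates are uniform over the possible values of $j$. We have $I_j\ge\max_{l\le m}I_l-1/m\to I$. Consequently $v_j/\kappa_j^2\to1/I$, and eventually $\kappa_j\ge\sqrt{I/(2m)}$.

Apply Theorem~\ref{thm:meta} to $\psi_j$ with $\kappa=\kappa_j$, $K=2/\kappa_j$ and $\delta=h$. The radius condition eventually holds, because $\sqrt{\eps m}=o(r)$ and $r\sqrt m\to0$. With probability tending to one, $\mathcal P$ contains the critical point $\bm\theta$ and lies in the region where the loss is strictly convex. The last step of the estimator is then a convex program with solution $\bm\theta$, and
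\[
\ip{a,\tilde{\bm\beta}}=\kappa_j^{-1}\ip{u,\psi_j(\noise)}+\ip{a,\bm R}.
\]
The second term is $O(mr)$-subgaussian, and $mr\to0$. The first is a sum of independent centered terms bounded by $O(\sqrt{hm})\to0$, with total variance $v_j/\kappa_j^2\to1/I$. Lindeberg's theorem completes the proof.\qed

\section{Optimality of the leverage condition (Theorem~\ref{thm:lower})}\label{sec:lower}

\subsection*{No estimator has bounded error}

We use a two-sided geometric law, as in the lower bound for PCA in \cite{dLN21}. Let $q=(1-\alpha)/(1+\alpha)$ and $\P(\noise_i=jM)=\alpha q^{|j|}$ for $j\in\mathbb Z$. This noise is $\alpha$-oblivious. The Hellinger affinity between its law and its shift by $M$ is
\[
\sum_{j\in\mathbb Z}\alpha\,q^{(|j|+|j-1|)/2}=\frac{2\alpha\sqrt q}{1-q}=\sqrt{1-\alpha^2}.
\]
Draw $\beta^*$ uniformly from $\{0,M\}^d$. Each coordinate is observed $m$ times. By Le Cam's inequality, the Bayes error of testing one coordinate is at least a quarter of the squared affinity of the two product laws. This is
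\[
\tfrac14(1-\alpha^2)^m\ge\tfrac14e^{-2\alpha^2m}\ge\tfrac14d^{-1/2}.
\]
The $d$ testing problems are independent. So any procedure gets all of them right with probability at most $(1-\frac14d^{-1/2})^d\le e^{-\sqrt d/4}$. An estimate with $\ell_\infty$ error below $M/2$ gets all of them right after rounding. This proves (a).\qed

\medskip
In this design, a fixed set containing half of the rows involves at least $d/2$ coordinates, and the same argument applies to those. So in Theorem~\ref{thm:every}, a set $S$ chosen from $X$ alone must in general omit $\Omega(d\log d/\alpha^2)$ rows.

\subsection*{Vanishing leverage does not suffice for Gaussian errors}

Let $q=\P(N(0,1)\ge b+1)$, let $m\to\infty$ through even integers, and put $d=\lceil q^{-3m}\rceil$. Let $a=(1,\dots,1)$ and $\beta^*=0$. The design has $m$ copies of each basis vector $e_j$, with errors $\noise_{j1},\dots,\noise_{jm}$. It has one more row $d^{-2}a$, with error $\noise_0$. Since $X^\top X\succeq m\,\Id$, we have $h\le1/m$, $h\log(2d)=O(1)$ and $a^\top(X^\top X)^{-1}a\le d$.

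The block loss $\bm\Phi_j(t):=\sum_i\rho(\noise_{ji}-t)$ is minimized on an interval $[\bm L_j,\bm U_j]$. We show that the extra row pushes every coordinate to the same end of its interval. Every minimizer $\hb$ satisfies
\[
\bm\Phi_j'(\hb_j)=d^{-2}\,\psi\big(\noise_0-d^{-2}\ip{a,\hb}\big)\qquad\text{for all }j .
\]
The right side is smaller than $m\psi(b)$ in absolute value, so $|\hb_j|\le b+\max_i|\noise_{ji}|$. Hence $d^{-2}\ip{a,\hb}\to0$ in probability, and with probability tending to one the right side has the sign of $\noise_0$. On that event, either $\hb_j\ge\bm U_j$ for all $j$, or $\hb_j\le\bm L_j$ for all $j$.

With probability $q^m$, the first half of the errors in block $j$ are at least $b+1$ and the others are at most $-b-1$. In that case $\bm\Phi_j$ is constant on $[-1,1]$. Since $\bm U_j$ and $-\bm L_j$ have the same law,
\[
\E\bm U_j=\tfrac12\E(\bm U_j-\bm L_j)\ge q^m,
\qquad
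\E\bm U_j^2\le\E\big(b+\max_i|\noise_{ji}|\big)^2\le2b^2+2m .
\]
The blocks are independent. By Chebyshev's inequality, both $\sum_j\bm U_j$ and $-\sum_j\bm L_j$ exceed $dq^m/2$ with probability $1-O((b^2+m)q^m)$. So with probability tending to one,
\[
|\bm T_a(\hb)|\ge\tfrac12\sqrt d\,q^m\ge\tfrac12q^{-m/2}\to\infty .
\]
This proves (b).\qed

\begin{remark}[Least absolute deviations]
Theorem~\ref{thm:normal} does not extend to $\rho(t)=|t|$. Take $m$ odd, and $m$ copies of each of $e_1,\dots,e_d$ and $a=(1,\dots,1)/(2m)$. Then $h\le1/m$. Each block loss has slope at least $1$ in absolute value away from its median, while the copies of $a$ contribute slope at most $1/2$ in each coordinate. So the estimator is the vector of block medians. With standard Gaussian errors, $\ip{a,\hb}$ has variance at least $d/(4m^3)$, whereas $a^\top(X^\top X)^{-1}a\le1/m$. The ratio is unbounded whenever $m\ll\sqrt d$.
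\end{remark}

\begin{thebibliography}{BJKK17}\small
\bibitem[Bic82]{Bic82} P.~Bickel. On adaptive estimation. \emph{Ann. Statist.} 10, 1982.
\bibitem[BJKK17]{BJKK17} K.~Bhatia, P.~Jain, P.~Kamalaruban, P.~Kar. Consistent robust regression. \emph{NeurIPS}, 2017.
\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem[CdO22]{CdO22} H.~Chen, T.~d'Orsi. On the well-spread property and its relation to linear regression. \emph{COLT}, 2022.
\bibitem[CLM+15]{CLM15} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[CS26]{CS26} S.~Compton, T.~Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem[DGK+25]{DGK25} I.~Diakonikolas, C.~Gao, D.~Kane, J.~Lafferty, A.~Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. \emph{NeurIPS}, 2025.
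\bibitem[dLN+21]{dLN21} T.~d'Orsi, C.-H.~Liu, R.~Nasser, G.~Novikov, D.~Steurer, S.~Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. \emph{NeurIPS}, 2021. arXiv:2111.02966.
\bibitem[DM16]{DM16} D.~Donoho, A.~Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem[dNS21]{dNS21} T.~d'Orsi, G.~Novikov, D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
\bibitem[DPT21]{DPT21} I.~Diakonikolas, J.~Park, C.~Tzamos. ReLU regression with Massart noise. \emph{NeurIPS}, 2021.
\bibitem[EBB+13]{EBB13} N.~El Karoui, D.~Bean, P.~Bickel, C.~Lim, B.~Yu. On robust regression with high-dimensional predictors. \emph{PNAS} 110, 2013.
\bibitem[HKZ12]{HKZ12} D.~Hsu, S.~Kakade, T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
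\bibitem[Hub73]{Hub73} P.~Huber. Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 1973.
\bibitem[Hub81]{Hub81} P.~Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem[KS83]{KS83} H.~Koul, V.~Susarla. Adaptive estimation in linear regression. \emph{Statist. Decisions} 1, 1983.
\bibitem[LBE18]{LBE18} L.~Lei, P.~Bickel, N.~El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 2018.
\bibitem[Mam89]{Mam89} E.~Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 1989.
\bibitem[Por85]{Por85} S.~Portnoy. Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.} 13, 1985.
\bibitem[SBRJ19]{SBRJ19} A.~Suggala, K.~Bhatia, P.~Ravikumar, P.~Jain. Adaptive hard thresholding for near-optimal consistent robust regression. \emph{COLT}, 2019.
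\bibitem[TJSO14]{TJSO14} E.~Tsakonas, J.~Jald\'en, N.~Sidiropoulos, B.~Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. \emph{IEEE Signal Process. Lett.} 21, 2014.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem[Wai19]{Wai19} M.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge, 2019.
\bibitem[YM79]{YM79} V.~Yohai, R.~Maronna. Asymptotic behavior of M-estimators for the linear model. \emph{Ann. Statist.} 7, 1979.
\end{thebibliography}

\appendix
\section{Probabilistic tools}

\begin{fact}[Concentration on the cube, {\cite[Section~5.2]{BLM13}}]\label{fact:cube}
Let $f:\{\pm1\}^n\to\R$ satisfy $\sum_i(f(s)-f(s^i))^2\le\sigma^2$ for every $s$. If $\bm s$ is uniform, then $\E e^{f(\bm s)-\E f(\bm s)}\le e^{\sigma^2/2}$.
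\end{fact}

\begin{fact}[Matrix Bernstein inequality, \cite{Tro12}]\label{fact:bern}
Let $\bm M_i$ be independent centered symmetric $d\times d$ matrices with $\norm{\bm M_i}\le B$ and $\norm{\sum_i\E\bm M_i^2}\le v$. Then for $t\ge0$,
\[
\P\Big(\Big\lVert\sum_i\bm M_i\Big\rVert\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).
\]
\end{fact}

\begin{fact}[Gaussian concentration and Poincar\'e inequality, \cite{BLM13}]\label{fact:gauss}
Let $\bm g\sim N(0,\Id_n)$ and let $f:\R^n\to\R$ be $L$-Lipschitz. Then $\E e^{f(\bm g)-\E f(\bm g)}\le e^{L^2/2}$ and $\operatorname{Var}f(\bm g)\le\E\norm{\nabla f(\bm g)}^2$.
\end{fact}

\begin{fact}[Subgaussian vectors]\label{fact:subg}
Let $\bm Z\in\R^d$ be $\sigma$-subgaussian. Then $\P(\norm{\bm Z}^2>\sigma^2(2d+3t))\le e^{-t}$ for $t\ge0$ \cite{HKZ12}. Moreover, by Talagrand's comparison theorem \cite[Section~8.6]{Ver18}, every norm $\norm\cdot_*$ satisfies $\E\norm{\bm Z}_*\lesssim\sigma\,\E\norm{\bm g}_*$, where $\bm g\sim N(0,\Id_d)$.
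\end{fact}

\end{document}
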